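# Minimax estimation of diagonal quadratic regression functionals over solid classes in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is observed in Gaussian noise of known level. Its coefficients θ_j in an orthonormal basis lie in a known solid class, that is, a class closed under changing signs and reducing absolute values. For every such class and every functional Σ q_jθ_j² with positive weights, we determine the minimax mean squared error up to universal constants. No convexity, smoothness or sparsity is assumed. The risk is the sum of the variance of a linear term and the square of the level at which the functional can be distinguished from zero. It is attained by a spectral cut-off whose retained coefficients are chosen from the data.

*MSC:* Primary 62G05; 62C20; secondary 62G10; 62G20

*Keywords:* Asymptotic normality; Minimax risk; Quadratic regression functional; Signal detection; Spectral cut-off

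## 1. Introduction

Let $\theta=(\theta_j)$ be the finite or infinite coefficient sequence of a regression function $f$ in an orthonormal basis, and let the observations be

$$Y_j=\theta_j+\varepsilon\xi_j,\qquad \theta\in\Theta\subset\ell_2. \tag{1}$$

The $\xi_j$ are independent standard normal variables, and $\varepsilon>0$ and $\Theta$ are known. This is the white noise model in coordinates. It also covers regression at the points $k/n$, $|k|\le n$, with independent $N(0,\sigma^2)$ errors. In that case the basis is orthonormal for $n^{-1}\sum_k f(k/n)g(k/n)$, and $\varepsilon=\sigma/\sqrt n$.

Our subject is the estimation of

$$Q(\theta)=\sum_j q_j\theta_j^2,\qquad q_j>0 .$$

For $q_j\equiv1$ this is $\int f^2$, or its Riemann sum in the discrete model. Growing weights give integrated squared derivatives and squared norms in inverse problems.

Bissantz and Holzmann (2007) estimate $\int f^2$ with the sinc kernel, which cuts off the spectrum at a prescribed frequency. Under a polynomial bound on the modulus of the Fourier transform they find two rates. If $f\ne0$, a linear term of order $n^{-1/2}$ dominates. If $f=0$, a smaller term remains, which they use for testing. Two questions arise. Is the best possible error always made up of a linear term and a detection term? Is a cut-off always able to attain it?

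We answer both questions in model (1) for all *solid* classes, meaning that $\theta\in\Theta$ and $|\vartheta_j|\le|\theta_j|$ for all $j$ imply $\vartheta\in\Theta$. Every convex class that is invariant under sign changes is solid. So is the class of vectors supported within some member of an arbitrary family of index sets. Unions, intersections and sums of solid classes are solid.

Call $l\ge0$ *admissible* if some finitely supported probability measure $\nu$ on $\{\theta\in\Theta:Q(\theta)=l\}$ satisfies

$$\iint\prod_j\cosh(\theta_j\theta_j'/\varepsilon^2)\,\nu(d\theta)\,\nu(d\theta')\le2, \tag{2}$$

and let $\Lambda=\Lambda(\Theta,\varepsilon)$ be the supremum of the admissible values. Our main result is that, for every solid class on which $Q$ is finite,

$$\inf_{\hat Q}\sup_{\theta\in\Theta}E_\theta\big(\hat Q-Q(\theta)\big)^2\ \asymp\ \Lambda^2+\varepsilon^2\sup_{\theta\in\Theta}\sum_{j:\ \varepsilon^2q_j\le\Lambda}q_j^2\theta_j^2 . \tag{3}$$

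Throughout, the constants in $\asymp$ and the constants $C$ are universal. They do not depend on the class, the weights, the dimension or $\varepsilon$.

Earlier minimax results concern particular geometries. After Bickel and Ritov (1988), quadratic estimators were analysed by Donoho and Nussbaum (1990) on quadratically convex classes, by Fan (1991) on hyperrectangles and by Huang and Fan (1999) in regression. Laurent and Massart (2000) gave upper bounds by model selection. Cai and Low (2005) found the rates on $\ell_p$ and Besov bodies with $p<2$, where quadratic estimators can be suboptimal. Collier et al. (2017) treated sparse vectors and $\ell_p$ balls, and their formula for sparse vectors is the closest precedent of (3).

Condition (2) is the usual second moment criterion for undetectability (Baraud, 2002; Ingster and Suslina, 2003). Detection on general quadratically convex orthosymmetric classes is treated by Li and Neykov (2023). Jia and Polyanskiy (2025) compare it with estimation of $\theta$ on convex orthosymmetric classes. For testing alone, a passage from second moment bounds to tests against general Gaussian alternatives appears in a recent preprint (arXiv:2612.47594), and we do not claim the testing statement below as new. Our contribution is the upper bound for estimation. A test may rely on a small conspicuous part of the signal, whereas an estimator has to account for nearly all of its energy.

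Section 2 shows that a data-driven cut-off locates all of the energy except for an amount of order $\Lambda$. Section 3 derives (3), together with a necessary and sufficient condition for efficient estimation of $\int f^2$ on a bounded solid class. The Appendix contains four lemmas, including the construction of a test that tolerates data-dependent deletions.

## 2. A data-driven spectral cut-off

We work under the following condition.

**Assumption 1.** The class $\Theta\subset\ell_2$ is solid and contains a nonzero vector, $Q$ is finite on $\Theta$, and $\Lambda<\infty$.

If $\Lambda=\infty$, the lower bound in Section 3 shows that both sides of (3) are infinite. Shrinking the support of $\nu$ towards zero shows that every $l\in[0,\Lambda)$ is admissible. Moreover, for $c\ge1$ and $\theta\in\Theta$,

$$\Lambda(\Theta,c\varepsilon)\le c^2\Lambda(\Theta,\varepsilon),\qquad q_j\min(\theta_j^2,\varepsilon^2)\le\Lambda . \tag{4}$$

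The first inequality also follows by shrinking. For the second, use a point mass on the $j$th axis and $\cosh1<2$. In particular $\Lambda>0$.

**Theorem 2.** *Under Assumption 1 there is an index set $\hat A$, determined by $Y$ and an independent randomization, such that for all $\theta\in\Theta$*

$$E_\theta\sum_{j\notin\hat A}q_j\theta_j^2\le C\Lambda,\qquad \varepsilon^4E_\theta\sum_{j\in\hat A}q_j^2\le C\Lambda^2 . \tag{5}$$

**Remark 1.** The two quantities in (5) govern the bias and the pure-noise variance of a cut-off estimator. A nonrandom set cannot satisfy both bounds in general. For $q_j\equiv1$ and the vectors in $\mathbb R^N$ with at most one nonzero entry, such a set would have to contain all $N$ indices. Yet $\Lambda\asymp\varepsilon^2\log(1+N)$ by Proposition 5 below.

**Remark 2.** The set $\hat A$ comes from a minimax argument and depends on $\Theta$. We make no claim about its computational cost, and the constants have not been optimized. The proof follows the posterior distribution as the precision grows, as in the stochastic localization of Eldan (2013).

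**Proof of Theorem 2.** We first bound a Bayes risk in finite dimension. Let $K\subset\mathbb R^N$ be compact and solid, and let $L>0$ be such that

$$\iint\prod_j\cosh(\theta_j\theta'_j)\,d\nu\,d\nu\ge2\quad\text{for every probability measure }\nu\text{ on }\{\theta\in K:Q(\theta)=L\}. \tag{6}$$

Put $\tau=2^{-30}/L$. Let $\theta$ be a random element of $K$ with finitely many values. Let $W(t)=t\theta+B(t)$, where $B$ is an independent standard Brownian motion in $\mathbb R^N$, and let $(\mathcal F_t)$ be the filtration of $W$. Define

$$u_j(t)=\frac{E[\theta_j^2\mid\mathcal F_t]}{\tau q_j},\qquad \phi(u)=1-(1+u)^{-1/2},\qquad P(t)=\sum_jq_j^2\,E\phi(u_j(t)).$$

Each $u_j$ is a martingale and $\phi$ is concave, so $P$ is nonincreasing. We shall find a universal $T\ge1$ such that

$$P(T)\le960L/\tau . \tag{7}$$

Fix $t\ge0$ and $\Delta\in(0,1]$, condition on $\mathcal F_t$, and write $u_j=u_j(t)$. Let $n_j\ge1$ be the integer with $2^{n_j-1}\le1+u_j<2^{n_j}$, and put

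$$s_j=\Delta2^{-n_j},\qquad u_j'=u_j(t+640s_j),\qquad e_j=E[(u_j'-1-2u_j)_+\mid\mathcal F_t].$$

Relabel the coordinates so that $s_1\le\dots\le s_N$. The vector $\vartheta=(\sqrt{s_j}\,\theta_j)$ lies in $K$. Divide the increments of $W_i$ over $[t,t+64s_i]$ and $[t+64s_i,t+640s_i]$ by $8\sqrt{s_i}$ and $24\sqrt{s_i}$, respectively. This gives observations of $8\vartheta_i$ and $24\vartheta_i$ in independent standard normal noise. Because of the ordering, those with $i\le j$ are known at time $t+640s_j$.

Apply Lemma 9 to the conditional law of $\vartheta$. By Jensen's inequality it yields

$$\sum_jq_j\,E\big[(s_j\tau q_ju_j'-2\tau q_j)_+\mid\mathcal F_t\big]\ge\frac1{16}\sum_js_j\tau q_j^2u_j-15L .$$

We have $2/s_j\ge1+2u_j$ and $2^{-n_j}u_j\ge u_j/(2+2u_j)\ge\phi(u_j)/2$. Division by $\tau\Delta$ therefore gives

$$\sum_jq_j^2\,2^{-n_j}e_j\ge\frac1{32}\sum_jq_j^2\phi(u_j)-\frac{15L}{\tau\Delta}. \tag{8}$$

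By concavity, for all $u,v\ge0$,

$$\phi(v)\le\phi(u)+\phi'(u)(v-u)-\big(\phi'(u)-\phi'(1+2u)\big)(v-1-2u)_+ .$$

Here $\phi'(u)-\phi'(1+2u)\ge\frac14(1+u)^{-3/2}$. Since $E[u_j'\mid\mathcal F_t]=u_j$, it follows that

$$2^{-n_j}e_j\le4\cdot2^{n_j/2}\,E[\phi(u_j)-\phi(u_j')\mid\mathcal F_t].$$

The conditional expected decrease of $\phi(u_j(\cdot))$ is nonnegative over every time lag. We may thus bound the right side by the sum over all possible values of $n_j$. Taking expectations in (8), with $h=640\Delta$, we obtain

$$\frac{P(t)}{32}-\frac{15L}{\tau\Delta}\le4\sum_{n\ge1}2^{n/2}\big(P(t)-P(t+2^{-n}h)\big).$$

Integrate over $t\in[a,a+1280h]$. The integral of $P(t)-P(t+\delta)$ is at most $\delta P(a)$, so the right side contributes at most $10hP(a)$. With $C_0=1280\cdot640$, monotonicity of $P$ gives

$$P(a+C_0\Delta)\le\frac14P(a)+\frac{480L}{\tau\Delta}.$$

Let $t_k=2^{1-k}C_0$ for $k\ge0$. The choice $a=t_{k+1}$, $\Delta=2^{-k}$ shows that $P(t_k)\le P(t_{k+1})/4+480\cdot2^kL/\tau$. Since $P$ is bounded, iteration proves (7) with $T=2C_0$.

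Now suppose that $\theta$ is observed with noise variance $1/T$. For functions $\psi_j$ of the data with values in $[0,1]$, define

$$\mathcal R_N(\theta,\psi)=\sum_{j\le N}E_\theta\big[\tau q_j^2\psi_j+q_j\theta_j^2(1-\psi_j)\big].$$

The statistic $W(T)/T$ is sufficient for the path up to time $T$, and $\min(1,u)\le4\phi(u)$. Hence the Bayes risk of any finitely supported prior on $K$ is

$$\tau\sum_jq_j^2\,E\min(1,u_j(T))\le3840L . \tag{9}$$

We return to model (1) and divide the data by $\varepsilon\sqrt T$. The noise variance becomes $1/T$, and the class becomes $\Theta'=\Theta/(\varepsilon\sqrt T)\subset\Theta/\varepsilon$. Thus $L=2\Lambda/\varepsilon^2$ exceeds $\Lambda(\Theta',1)$.

Fix $N$ and a finite set $\Theta_0\subset\Theta'$. Let $K$ be the smallest solid subset of $\mathbb R^N$ containing the first $N$ coordinates of each member of $\Theta_0$. It is a finite union of compact boxes and is contained in $\Theta'$ after padding with zeros. Condition (6) holds for finitely supported $\nu$ by the choice of $L$, and for all $\nu$ by weak approximation.

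Let $P_0$ be the law of the data at $\theta=0$. The set $\Psi$ of sequences $(\psi_j)$ in $L^\infty(P_0)$ with $0\le\psi_j\le1$ is convex, and it is compact in the product of the weak-* topologies. As $P_\theta\ll P_0$ for $\theta\in\ell_2$, each $\mathcal R_N(\theta,\cdot)$ is affine and continuous on $\Psi$. By (9) and the minimax theorem for a finite parameter set, the closed set

$$\Big\{\psi\in\Psi:\ \max_{\theta\in\Theta_0}\mathcal R_N(\theta,\psi)\le3840L\Big\}$$

is nonempty. These sets decrease as $N$ and $\Theta_0$ increase, so they have a common element $\psi$. Include $j$ in $\hat A$ with probability $\psi_j$. On the original scale,

$$E_\theta\sum_{j\notin\hat A}q_j\theta_j^2\le3840\,T\varepsilon^2L,\qquad E_\theta\sum_{j\in\hat A}q_j^2\le3840\cdot2^{30}L^2,$$

which is (5). □

## 3. Minimax risk and asymptotic normality

Put

$$J=\{j:\varepsilon^2q_j\le\Lambda\},\qquad\Gamma(\theta)=\sum_{j\in J}q_j^2\theta_j^2 .$$

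The *detection level* $\Lambda^*$ is the infimum of those $l>0$ for which $\theta=0$ can be tested against $\{\theta\in\Theta:Q(\theta)\ge l\}$ with the sum of the type I error and the maximal type II error at most $1/3$.

**Theorem 3.** *Under Assumption 1 the following statements hold.*

(i) *There is an estimator $\hat Q$ such that*

$$\hat Q=Q(\theta)+2\varepsilon\sum_{j\in J}q_j\theta_j\xi_j+R_\theta,\qquad\sup_{\theta\in\Theta}E_\theta R_\theta^2\le C\Lambda^2 . \tag{10}$$

(ii) *The minimax mean squared error for $Q$ is of exact order $\Lambda^2+\varepsilon^2\sup_\Theta\Gamma$, that is, (3) holds.*

(iii) *The minimax mean squared error for $\sqrt Q$ is of exact order $\Lambda$.*

(iv) $\Lambda\le\Lambda^*\le C\Lambda$.

For the integrated squared regression function this takes the following form.

**Corollary 4.** *Let $q_j\equiv1$ and let Assumption 1 hold.*

(a) *If $\Theta$ contains a vector of norm $r\ge\varepsilon$, then*

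$$\inf_{\hat Q}\sup_{\theta\in\Theta,\ \|\theta\|\le r}E_\theta(\hat Q-\|\theta\|^2)^2\asymp\min(r^4,\Lambda^2)+\varepsilon^2r^2 .$$

(b) *Let $\Theta$ be fixed and bounded, and let $\varepsilon=\sigma/\sqrt n$ with $n\to\infty$. The minimax mean squared error is $O(1/n)$ if and only if $\Lambda=O(n^{-1/2})$. Estimators with*

$$\sqrt n(\hat Q_n-\|\theta\|^2)-2\sigma\sum_j\theta_j\xi_j\to0\quad\text{in probability, uniformly on }\Theta, \tag{11}$$

*exist if and only if $\Lambda=o(n^{-1/2})$. They satisfy $\sqrt n(\hat Q_n-\|\theta\|^2)\xrightarrow{D}N(0,4\sigma^2\|\theta\|^2)$.*

The next result evaluates $\Lambda$ in two cases and shows that it is stable under sums.

**Proposition 5.** *Let the classes below satisfy Assumption 1.*

(a) *If $\{(\theta_j^2):\theta\in\Theta\}$ is convex, then $\Lambda_0\le\Lambda\le\sqrt2\Lambda_0$, where*

$$\Lambda_0=\sup\Big\{Q(\theta):\theta\in\Theta,\ \sum_j\theta_j^4\le\varepsilon^4\Big\}.$$

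(b) *If $q_j\equiv1$ and $\Theta\subset\mathbb R^N$ is invariant under permutations, then $\Lambda_1\le\Lambda\le4\Lambda_1$, where*

$$\Lambda_1=\sup\Big\{\|\theta\|^2:\theta\in\Theta,\ \sum_j\big(e^{\theta_j^2/\varepsilon^2}-1\big)\le\sqrt N\Big\}.$$

(c) $\Lambda(\Theta_1+\Theta_2,\varepsilon)\le16\max_i\Lambda(\Theta_i,\varepsilon)$.

**Remark 3.** The normal limit in Corollary 4 is the one found by Bissantz and Holzmann (2007) for $f\neq0$. By Theorem 3(iv), the uniform expansion (11) is attainable on a bounded solid class exactly when the detection radius $\sqrt{\Lambda^*}$ is $o(n^{-1/4})$. Their result allows non-Gaussian errors and includes a nondegenerate limit law at $f=0$. We assert neither here.

**Remark 4.** Proposition 5(a) is the setting of Donoho and Nussbaum (1990). For $s$-sparse vectors, part (b) gives $\Lambda_1=\varepsilon^2s\log(1+\sqrt N/s)$, so Corollary 4(a) recovers the rate of Collier et al. (2017). Part (c) shows that the distance $\sqrt{Q(\theta-\theta')}$ between two independently observed signals in $\Theta$ can also be estimated with mean squared error $C\Lambda$, even if $\Theta$ is not convex.

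More generally, by Theorem 3(iv) a minimax detection rate on a solid class determines the estimation rates. This applies, for instance, to the Euclidean detection rates for heteroscedastic sparse vectors (Chhor et al., 2024) and for sparse additive models (Kotekal and Gao, 2024).

**Remark 5.** Solidity cannot be weakened to invariance under sign changes and scalar contractions. Following the circular cone example of Wei et al. (2019), let $q_j\equiv1$ and

$$\Theta=\Big\{\theta\in\mathbb R^{N+1}:\ \sum_{j=1}^N\theta_j^2\le\theta_0^2\le\varepsilon^2\sqrt N\Big\}.$$

The factor $j=0$ in (2) forces $\Lambda\le2\sqrt2\,\varepsilon^2$, so the right side of (3) is $O(\varepsilon^4\sqrt N)$. But fix $\theta_0=\varepsilon N^{1/4}$, and let the other coordinates be either all zero or $\pm\varepsilon N^{-1/4}$ with random signs. The lower bound argument below then gives a risk of at least $\varepsilon^4N/16$.

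**Proof of Theorem 3.** We split the sample as in Nemirovski (2000). Let $\xi',\xi''$ be auxiliary standard normal sequences, and let $O$ be an orthogonal $3\times3$ matrix with first column $(1,1,1)/\sqrt3$. Then

$$Y^{(i)}=\sqrt3\,(O_{i1}Y+\varepsilon O_{i2}\xi'+\varepsilon O_{i3}\xi''),\qquad i=1,2,3,$$

are independent observations of $\theta$ at noise level $\sqrt3\varepsilon$. Apply Theorem 2 to $Y^{(1)}$ and $Y^{(2)}$, with the same rule and independent randomizations. Call the resulting sets $A_1,A_2$, and put

$$A=A_1\cup A_2,\qquad D=\sum_{j\notin A}q_j\theta_j^2,\qquad\tilde Q=\sum_{j\in A}q_j\big((Y_j^{(3)})^2-3\varepsilon^2\big).$$

Since $P(j\notin A)=P(j\notin A_1)^2$, Minkowski's inequality, (4) and (5) give

$$(ED^2)^{1/2}\le\sum_jq_j\theta_j^2P(j\notin A_1)\le C\Lambda,\qquad\varepsilon^4E\sum_{j\in A}q_j^2\le C\Lambda^2 . \tag{12}$$

In particular, the series defining $\tilde Q$ converges almost surely. With $\eta=Y^{(3)}-\theta$,

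$$\tilde Q-Q(\theta)-2\sum_{j\in J}q_j\theta_j\eta_j=-D+2\sum_j(1_A-1_J)(j)\,q_j\theta_j\eta_j+\sum_{j\in A}q_j(\eta_j^2-3\varepsilon^2).$$

Given $A$, the three terms on the right are orthogonal. The second moment of their sum is therefore

$$ED^2+12\varepsilon^2E\sum_{j\in A\triangle J}q_j^2\theta_j^2+18\varepsilon^4E\sum_{j\in A}q_j^2 .$$

For $j\in J\setminus A$ we have $\varepsilon^2q_j^2\theta_j^2\le\Lambda q_j\theta_j^2$. For $j\in A\setminus J$ we have $\theta_j^2\le\varepsilon^2$ by (4). Hence (12) bounds the last display by $C\Lambda^2$.

Let $\hat Q$ be the average of $\tilde Q$ over all auxiliary randomization, with $Y$ held fixed. Since $E[\eta_j\mid Y]=\varepsilon\xi_j$, Jensen's inequality proves (i), and with it the upper bound in (ii).

As $\varepsilon^2\Gamma\le\Lambda Q$, we have $E(\hat Q-Q)^2\le C(\Lambda^2+\Lambda Q)$. The estimator $\hat N=(\hat Q_+)^{1/2}$ satisfies

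$$(\hat N-\sqrt Q)^2\le\min\{|\hat Q-Q|,\ (\hat Q-Q)^2/Q\}.$$

Use the first bound if $Q\le\Lambda$ and the second otherwise. This proves the upper bound in (iii). The test that rejects when $\hat N\ge\sqrt l/2$ has both error probabilities at most $C\Lambda/l$, which proves the upper bound in (iv).

For the lower bounds, recall Le Cam's argument. Suppose that a functional is constant under each of two priors, that its two values differ by $d$, and that the two mixture laws are within total variation distance $1/2$. Then every test has sum of errors at least $1/2$, and every estimator has maximal mean squared error at least $d^2/16$.

Let $0<l<\Lambda$, choose $\nu$ as in (2), and give the coordinates independent random signs. The left side of (2) equals one plus the $\chi^2$ divergence of the resulting mixture from $P_0$. Their total variation distance is thus at most $1/2$. Letting $l\uparrow\Lambda$ proves the lower bounds in (iii) and (iv), and the bound $\Lambda^2/16$ in (ii).

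It remains to consider $\theta\in\Theta$ with $\varepsilon^2\Gamma(\theta)\ge\Lambda^2$. Put $\gamma=\varepsilon/\sqrt{\Gamma(\theta)}$, so that $\gamma q_j\le1$ on $J$. Let $\theta_j'=(1-\gamma q_j)\theta_j$ on $J$ and $\theta_j'=\theta_j$ elsewhere. Then

$$\theta'\in\Theta,\qquad\|\theta-\theta'\|=\varepsilon,\qquad Q(\theta)-Q(\theta')\ge\gamma\Gamma(\theta)=\varepsilon\sqrt{\Gamma(\theta)} .$$

The total variation distance between $P_\theta$ and $P_{\theta'}$ is less than $1/2$. This gives the lower bound $\varepsilon^2\Gamma(\theta)/16$. □

**Proof of Corollary 4.** A point mass at a vector of norm $\varepsilon$ satisfies (2), because $\cosh y\le e^{y^2/2}$. In (a), the solid class $\Theta\cap\{\|\theta\|\le r\}$ therefore has $\Lambda$-value $\min(r^2,\Lambda)\ge\varepsilon^2$, and $J$ contains every index. Theorem 3(ii) proves (a).

In (b), $J$ likewise contains every index for large $n$. The first assertion follows from Theorem 3(ii), and (10) gives (11) when $\Lambda=o(\varepsilon)$. Conversely, suppose that (11) holds and that $\Lambda>c\varepsilon$ along a subsequence, for some $c>0$. Then $\hat Q_n-\|\theta\|^2=o_P(\varepsilon)$ uniformly over $\|\theta\|^2\le c\varepsilon$. This yields a consistent test of $\theta=0$ against $\|\theta\|^2=c\varepsilon$, which is impossible because $c\varepsilon$ is admissible. □

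**Proof of Proposition 5.** We may take $\varepsilon=1$. Expanding the product in (2) shows that

$$\sum_j(E_\nu\theta_j^{2k})^2\le(2k)!,\qquad k\ge1 . \tag{13}$$

In (a), point masses give the lower bound. If $l$ is admissible, the vector with coordinates $2^{-1/4}(E_\nu\theta_j^2)^{1/2}$ lies in $\Theta$. By (13) it is feasible for $\Lambda_0$, and its value of $Q$ is $l/\sqrt2$.

In (b), let $\theta\ge0$ be feasible for $\Lambda_1$, and let $\nu$ be the law of a uniform random permutation of its coordinates. These coordinates are negatively associated (Joag-Dev and Proschan, 1983). Hence the mean of a product of nonnegative increasing functions of them is at most the product of the means. We also have

$$\cosh(xy)-1\le\tfrac12x^2e^{x^2/2}\,y^2e^{y^2/2} \tag{14}$$

and $x^2e^{x^2/2}\le e^{x^2}-1$. The left side of (2) is therefore at most

$$\exp\Big(N^{-1}\sum_{j,k}(\cosh(\theta_j\theta_k)-1)\Big)\le e^{1/2}.$$

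Conversely, (13) and the Cauchy–Schwarz inequality give $E_\nu\sum_j\theta_j^{2k}\le\sqrt N\,2^kk!$. Thus $E_\nu\sum_j(e^{\theta_j^2/4}-1)\le\sqrt N$, and $\theta/2$ is feasible for some $\theta$ in the support of $\nu$.

In (c), let $l$ be admissible for the sum, with measure $\nu$. If $\theta=\theta^1+\theta^2$ and $Q(\theta)=l$, one of the coordinatewise minima $|\theta|\wedge|\theta^i|\in\Theta_i$ has $Q\ge l/4$. For some $i$ this occurs with $\nu$-probability at least $1/2$. Condition on that event and shrink these vectors to $Q=l/4$. The resulting measure has integral (2) at most $1+4=5$. Halving the vectors reduces the integral to at most $5^{1/4}<2$, by $\cosh(y/4)\le(\cosh y)^{1/4}$ and Jensen's inequality. So $l/16$ is admissible for $\Theta_i$. □

## Appendix

Throughout, $K\subset\mathbb R^N$ is compact and solid, (6) holds, and $\tau=2^{-30}/L$. A point mass on the $j$th axis shows that

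$$q_j\ge L\quad\Longrightarrow\quad q_j\theta_j^2<L\ \text{ for all }\theta\in K. \tag{15}$$

Let $\mathcal L$ consist of the functions $G(z)=\int e^{\langle\eta,z\rangle}\mu(d\eta)$, where $\mu$ is a nonzero finite positive measure on $\mathbb R^N$ that has compact support and is invariant under sign changes. Such a function has an expansion $\sum_\alpha w_\alpha z^\alpha$ with $w_\alpha\ge0$, in which only even powers of each variable occur. On $\mathbb R^N$ it is log-convex and nondecreasing in each $|z_j|$. We use the norm of Bargmann (1961),

$$\|G\|_*^2=\sum_\alpha\alpha!\,w_\alpha^2=\iint e^{\langle\eta,\eta'\rangle}\,d\mu\,d\mu=E\,\ell_G(Z)^2 .$$

Here $Z$ is standard normal in $\mathbb R^N$ and $\ell_G(y)=\int e^{\langle\eta,y\rangle-\|\eta\|^2/2}\mu(d\eta)$.

**Lemma 6.** *There is $G\in\mathcal L$ with $G\ge1$ on $\mathbb R^N$, $\|G\|_*\le7$ and*

$$\log G(\theta)\ge\frac16\Big(\frac{Q(\theta)}L-1\Big),\qquad\theta\in K .$$

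**Proof.** If $K_L=\{\theta\in K:Q(\theta)=L\}$ is empty, then $Q<L$ on $K$ and we take $G=1$. Otherwise let $\nu$ minimize the integral in (6), with minimum $I\ge2$, and put

$$g(z)=I^{-1/2}\int\prod_j\cosh(\eta_jz_j)\,\nu(d\eta).$$

Then $g\in\mathcal L$ and $\|g\|_*=1$. Perturbing $\nu$ towards a point mass shows that $g\ge I^{1/2}\ge\sqrt2$ on $K_L$.

The functions $g_m(z)=g(z/\sqrt m)^m$ also belong to $\mathcal L$. Let $Z_1,\dots,Z_m$ be independent standard normal vectors and $Z=m^{-1/2}\sum_iZ_i$. Then $\ell_{g_m}(Z)=E[\prod_i\ell_g(Z_i)\mid Z]$, so that $\|g_m\|_*\le1$. Define

$$G=1+\sum_{1\le m\le\max_KQ/L}2^{-m/4}g_m .$$

Its norm is at most $(1-2^{-1/4})^{-1}<7$. For $\theta\in K$ let $m=\lfloor Q(\theta)/L\rfloor$. If $m\ge1$, monotonicity gives $g(\theta/\sqrt m)\ge\sqrt2$. In all cases $G(\theta)\ge2^{m/4}\ge e^{m/6}$. □

Next let $h(z)=\sum_kc_kz^k$ be a function of one complex variable with $\|h\|_*^2=\sum_kk!\,|c_k|^2<\infty$. With independent standard normal variables $U,U'$, set

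$$Mh(x)=E\,\Big|h\Big(\frac{x+U+i\sqrt2\,U'}2\Big)\Big|,\qquad x\in\mathbb R .$$

Since $|h(z)|\le\|h\|_*e^{|z|^2/2}$, the value $Mh(x)$ is at most $\|h\|_*$ times a finite function of $x$. It is positive unless $h\equiv0$.

**Lemma 7.** *Let $\xi$ be standard normal. Then $E[Mh(\xi)^2]\le\|h\|_*^2$. If $h\not\equiv0$, then for all real $a$*

$$E\,\frac{|h(a/2)|}{Mh(a+\xi)}\le1 .$$

**Proof.** Take $\xi$ independent of $U,U'$. The variable $\zeta=(\xi+U+i\sqrt2U')/2$ is rotation invariant, and $E|\zeta|^{2k}=k!$. Thus $E[Mh(\xi)^2]\le E|h(\zeta)|^2=\|h\|_*^2$.

The reverse hypercontractive inequality of Borell (1982), with exponents $0$ and $-1$ and correlation $1/\sqrt2$, states that every positive $\varphi$ with $E\varphi(\xi+U)<\infty$ satisfies

$$E\Big[\frac1{E[\varphi(\xi+U)\mid\xi]}\Big]\le\exp\big(-E\log\varphi(\xi+U)\big).$$

Apply it to $\varphi(s)=E|h((a+s+i\sqrt2U')/2)|$. Jensen's inequality and the subharmonicity of $\log|h|$ give

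$$E\log\varphi(\xi+U)\ge E\log|h(a/2+\zeta)|\ge\log|h(a/2)| ,$$

which proves the second assertion. □

The following lemma is the main step. It provides a statistic that detects the signal even after a part of it has been deleted by a rule that sees the earlier noise.

**Lemma 8.** *There is a measurable function $V:\mathbb R^N\to(0,\infty)$ with $EV(Z)^2\le49$ for standard normal $Z$, and with the following property. Let $\theta\in K$, let $(\mathcal G_j)$ be a filtration, and let $\omega_j\in\{-1,0,1\}$ be random. Suppose that $\omega_j,X_1,\dots,X_{j-1}$ are $\mathcal G_j$-measurable, and that the law of $X_j$ given $\mathcal G_j$ is $N(8\omega_j\theta_j,1)$. Then*

$$E\log V(X)\ge\frac1{12L}\Big(Q(\theta)-4\sum_jq_j\theta_j^2P(\omega_j=0)\Big)-3 .$$

**Proof.** Take $G=\sum_\alpha w_\alpha z^\alpha$ from Lemma 6. We eliminate its variables one at a time, applying $M$ to each coefficient separately. Start with $w^{(0)}=w$. For $j=1,\dots,N$ and $\beta=(\alpha_{j+1},\dots,\alpha_N)$, put

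$$h_{j,\beta}(z)=\sum_kw^{(j-1)}_{(k,\beta)}z^k,\qquad w^{(j)}_\beta=Mh_{j,\beta}(X_j).$$

Every $h_{j,\beta}$ is even, has nonnegative coefficients and finite norm, and depends only on $X_1,\dots,X_{j-1}$. The last array $w^{(N)}$ is a single number, which we call $V(X)$. It is positive because $w_0>0$. If $X$ is standard normal, Lemma 7 shows that $\sum_\beta\beta!\,(w_\beta^{(j)})^2$ is a supermartingale in $j$. Hence $EV(Z)^2\le\|G\|_*^2\le49$.

Now let $X$ be as in the statement. By absorbing signs into the $\omega_j$, we may assume $\theta\ge0$. Put $\delta_j=|\omega_j|$, $b_j=4\delta_j\theta_j$ and

$$R_{j,\beta}=\frac{h_{j,\beta}(b_j)}{w^{(j)}_\beta},\qquad R_\alpha=\prod_{j=1}^NR_{j,(\alpha_{j+1},\dots,\alpha_N)},$$

where $R_{j,\beta}=0$ if $h_{j,\beta}\equiv0$. Lemma 7 gives $E[R_{j,\beta}\mid\mathcal G_j]\le1$, and so $ER_\alpha\le1$.

Whenever $R_{j,\beta}>0$,

$$w^{(j)}_\beta=R_{j,\beta}^{-1}\sum_kw^{(j-1)}_{(k,\beta)}b_j^k .$$

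If $w_\alpha b^\alpha>0$, induction on $j$ shows that all factors of $R_\alpha$ are positive. Repeated substitution therefore gives

$$V(X)\ge\sum_{\alpha:\ w_\alpha b^\alpha>0}\frac{w_\alpha b^\alpha}{R_\alpha}.$$

Let $x$ be a nonrandom vector with $0\le x_j\le\theta_j$. By the Cauchy–Schwarz inequality,

$$G\big((\sqrt{b_jx_j})_j\big)^2\le V(X)\sum_\alpha w_\alpha x^\alpha R_\alpha .$$

The last sum has expectation at most $G(x)$, and $\sqrt{b_jx_j}\ge2\delta_jx_j$. Write $F=\log G$ and $\delta x=(\delta_jx_j)$. By monotonicity and Jensen's inequality,

$$E\log V(X)\ge2EF(2\delta x)-F(x). \tag{16}$$

We choose $x$ so that no coordinate influences $F$ out of proportion to its energy. The scaling is of the kind used for the capacity of polynomials (Gurvits, 2008). Put $\lambda=1/(12L)$, and let $x$ minimize

$$F(x)-\lambda\sum_{j:\ \theta_j>0}q_j\theta_j^2\log x_j$$

over $0\le x_j\le\theta_j$. Set $d_j=x_j\partial_jF(x)$, $d=\sum_jd_j$ and $H=\{j:x_j=\theta_j\}$. The first order conditions give

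$$0\le d_j\le\lambda q_j\theta_j^2,\qquad\text{with }d_j=\lambda q_j\theta_j^2\text{ for }j\notin H .$$

Since $x\in K$ and $F(0)\le\log7<2$, Lemma 6 and the convexity of $F$ imply

$$2\lambda\sum_{j\in H}q_j\theta_j^2-\frac16\le F(x)\le F(0)+d\le2+\lambda Q(\theta).$$

Consequently

$$d\ge\lambda\sum_{j\notin H}q_j\theta_j^2\ge\frac\lambda2Q(\theta)-\frac{13}{12}.$$

A second use of convexity gives

$$F(2\delta x)\ge F(x)+\sum_jd_j(2\delta_j-1)\ge F(x)+\frac\lambda2Q(\theta)-\frac{13}{12}-2\lambda\sum_jq_j\theta_j^2(1-\delta_j).$$

Insert this into (16) and use $F\ge0$. □

**Lemma 9.** *Let $\theta$ be a random element of $K$ with finitely many values. Let $Z_j=8\theta_j+\xi_j$ and $Z_j'=24\theta_j+\xi_j'$, where the errors are independent standard normal variables, independent of $\theta$. Put $\mathcal Y_j=\sigma(Z_i,Z_i':i\le j)$. Then*

$$\sum_jq_j\,E\big(E[\theta_j^2\mid\mathcal Y_j]-2\tau q_j\big)_+\ge\frac1{16}EQ(\theta)-15L .$$

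*This holds for every ordering of the coordinates.*

**Proof.** The hypotheses are unaffected by relabelling, so any ordering may be used. Put $\kappa=64\tau=2^{-24}/L$ and $S=EQ(\theta)$, and define

$$v_j=E[\theta_j^2\mid\mathcal Y_{j-1}],\qquad t_j=\sqrt{8\log_+(\kappa q_j/v_j)},\qquad\delta_j=1\{|Z_j'|<t_j\}.$$

Call $j$ *selected* if $\delta_j=0$. We show that few coordinates are selected and that the remaining ones look almost like pure noise. Lemma 8 then forces the selected coordinates to carry a fixed share of the energy. If $v_j=0$, we set $t_j=\infty$, and (17) and (18) below are trivial.

First,

$$P(\delta_j=0\mid\mathcal Y_{j-1})\le\frac{2v_j}{\kappa q_j}. \tag{17}$$

If $t_j\le1$, the right side is at least $2e^{-1/8}>1$. If $t_j>1$, selection requires $|\xi_j'|\ge t_j/2$ or $|\theta_j|>1/48$. The first event has conditional probability at most $e^{-t_j^2/8}=v_j/(\kappa q_j)$. When $q_j\le2^{12}L$, the second has conditional probability at most $48^2v_j\le v_j/(\kappa q_j)$. When $q_j>2^{12}L$, the second is impossible by (15). This proves (17).

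Next replace the selected observations by fresh noise. With independent uniform signs $\sigma_j$ and independent standard normal variables $\xi_j''$, let

$$X_j=\sigma_j\big(\delta_jZ_j+(1-\delta_j)\xi_j''\big),\qquad\omega_j=\sigma_j\delta_j .$$

Condition on $\mathcal Y_{j-1}$ and on $\sigma_i,\xi_i''$ for $i<j$. These determine $X_1,\dots,X_{j-1}$. The conditional law of $X_j$ is a mixture of the laws $N(\eta,1)$, with the symmetric mixing variable $\eta=8\omega_j\theta_j$. By (14), its $\chi^2$ divergence from $N(0,1)$ satisfies

$$\chi_j^2\le\tfrac12\big(E[\eta^2e^{\eta^2/2}\mid\mathcal Y_{j-1}]\big)^2 .$$

This vanishes if $t_j=0$. Otherwise Markov's inequality gives

$$P(\delta_j=1\mid\theta,\mathcal Y_{j-1})\le e^{t_j^2/16}\,E\big[e^{-(Z_j')^2/16}\mid\theta\big]\le\sqrt{\kappa q_j/v_j}\;e^{-32\theta_j^2}.$$

Hence $E[\eta^2e^{\eta^2/2}\mid\mathcal Y_{j-1}]\le64\sqrt{\kappa q_jv_j}$, and

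$$\chi_j^2\le2048\,\kappa q_jv_j . \tag{18}$$

The Kullback–Leibler divergence is convex and is bounded by the $\chi^2$ divergence. By the chain rule and (18), the divergence of the law of $X$ from the standard normal law is at most $2048\kappa S$. The entropy inequality $E_P\,g\le\mathrm{KL}(P\|P_0)+\log E_{P_0}e^{g}$, applied to $g=2\log V$, now yields

$$E\log V(X)\le1024\kappa S+2 .$$

On the other hand, Lemma 8 applies conditionally on $\theta$. Take $\mathcal G_j$ to be generated by $Z_j'$, $\sigma_j$ and all observations and auxiliary variables of index less than $j$. With $S_0=\sum_jq_jE[\theta_j^2(1-\delta_j)]$, we obtain

$$S-4S_0\le12L(1024\kappa S+5)\le S/2+60L .$$

Thus $S_0\ge S/8-15L$. Finally, $\delta_j$ is $\mathcal Y_j$-measurable, so the sum in the statement is at least

$$S_0-2\tau\sum_jq_j^2P(\delta_j=0)\ \ge\ S_0-\frac{4\tau}\kappa S\ \ge\ \frac S{16}-15L,$$

where (17) was used in the first inequality. □
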